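\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\T{\mathrm{T}}
\def\ii{\mathrm{i}}
\def\flow{f_{\mathrm{low}}}
\def\Line{\textsc{Line}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\idx}{idx}
\DeclareMathOperator{\nxt}{succ}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A conditional $\epsilon^{-4/3}$ lower bound on the running time of
nonconvex optimization and its application to nonconvex regression}
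\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that use $p$ derivatives find an $\epsilon$-stationary point of a
sufficiently smooth nonconvex function with $\cO(\epsilon^{-(p+1)/p})$
evaluations, but this count ignores the work spent on subproblems. When all
the work is counted, and polynomial factors in the dimension are allowed, the
best known bound is $\epsilon^{-4/3}$ for every $p\ge3$.

We show that the exponent $4/3$ is optimal under the following hypothesis: for
no $\delta>0$ can the end of a verifiable line of length $T$, described by
Boolean circuits, be found in time $T^{1-\delta}$ times a polynomial in the
size of the circuits. The lower bound already holds for coercive quartic
polynomials. It also holds for robust linear regression with the smoothed
biweight loss or with Tukey's loss, when the output must be no worse than the
starting point. Under the same hypothesis, it follows that regularization
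methods of order $p\ge4$ cannot be implemented with polynomial work per
iteration. An unconditional upper bound with exponent $4/3$ covers both
regression problems, although Tukey's loss is not three times differentiable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the amount of computation required by the problem
\begin{equation}
\label{eq:pb}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is smooth, nonconvex and bounded below. For $\epsilon\in(0,1)$, a
point $x$ is called $\epsilon$-stationary when
\begin{equation}
\label{eq:eps}
\|\nabla f(x)\|\le\epsilon ,
\end{equation}
the norm being Euclidean.

The cost of reaching~\eqref{eq:eps} is usually measured in evaluations of $f$
and its derivatives. Gradient descent needs $\cO(\epsilon^{-2})$ of them, as
does the restarted conjugate gradient method of Chan{-}{-}Renous-Legoubin and
Royer~\cite{CRR}. Accelerated gradient schemes lower the exponent to $7/4$
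when the Hessian is Lipschitz continuous and to $5/3$ when the third
derivative is~\cite{CDHS17}, and matching first-order lower bounds are now
available~\cite{Zhou}. Cubic regularization attains the exponent
$3/2$~\cite{NP}. More generally, regularized Taylor models of order $p$ yield
the exponent $(p+1)/p$ for functions with a Lipschitz continuous $p$th
derivative~\cite{BGMST}, and this is optimal in high dimension~\cite{CDHS20}.
In this accounting every additional derivative helps, and the exponent tends
to one.

However, each iteration of a high-order method calls for an approximate
stationary point of a nonconvex polynomial. Tractable subproblems have been
designed for convex objectives~\cite{Nes}, and for nonconvex ones through
sums of squares~\cite{ACZ,ZC}, but the latter guarantees do not include the
exponent $(p+1)/p$. To our knowledge, the best dependence on $\epsilon$ in a
bound on the total running time is due to Hinder~\cite{Hinder}. His cutting
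plane method runs in expected time $\poly(n,\log\epsilon^{-1})\,\epsilon^{-4/3}$
under Lipschitz continuous first and third derivatives. Oracle lower bounds
cannot explain why further smoothness has brought no improvement, since fewer
evaluations do suffice. Computational hardness is known for stationary
points, including for polynomials of low
degree~\cite{AH,BR,FGHS22,FGHS24,HZ}. These results exclude polynomial-time
algorithms under standard assumptions, but they do not determine a power of
$1/\epsilon$ for functions with many bounded derivatives.

The question is particularly concrete for the robust regression problems
of~\cite{CDHS17,CRR}, whose objective is given explicitly. Two losses are
compared in~\cite{CRR}: the smoothed biweight loss, which is analytic, and
Tukey's loss, which only has two derivatives. The authors suggest that the
higher derivatives of the former may matter for optimization. Global
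minimization with Tukey's loss is hard~\cite{CWW}, but we are not aware of any
lower bound for stationary points of either problem.

In this paper, we show that Hinder's exponent cannot be improved, unless a
basic local search problem admits a polynomial speedup
(Assumption~\ref{as:line}). That problem asks for the end of a line of length
at most $T$ whose nodes can be recognized. We prove, without any hypothesis,
that an algorithm running in time $\epsilon^{-c}$ on coercive quartic
polynomials, up to polynomial factors in the input size, solves it in time
$T^{3c/4+\delta}$ for every $\delta>0$ (Theorem~\ref{th:lower}). The same holds
for each of the two regression problems, if the output must satisfy
$f(x)\le f(0)$ (Theorem~\ref{th:reg}). We also extend Hinder's upper bound to
functions whose fourth derivative is only bounded from above, which includes
Tukey's loss (Theorem~\ref{th:upper}). Under Assumption~\ref{as:line}, both
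regression problems thus have exponent exactly $4/3$, and the evaluation
complexity of methods of order $p\ge4$ cannot be turned into a running time
(Corollary~\ref{co:tensor}).

Some of our ingredients have precedents. Geometrically decreasing weights are
classical in reductions for local search~\cite{Krentel}, and recursive
computations are embedded into local search in~\cite{CHKPRR,HMR}. Verifiable
lines were used for continuous local search in~\cite{HY}, and gates are
encoded by penalty terms in~\cite{BR,FGHS24}. The difficulty here is
quantitative. The objective may only decrease by about $1/T$ per step of the
line, the variables that perform these steps must have size about $T^{-1/4}$,
and no spurious stationary point is allowed.

Section~\ref{sec:frame} states the hypothesis and describes a multilevel
objective. Section~\ref{sec:wcc} turns this objective into a quartic
polynomial and proves the lower and upper bounds. Section~\ref{sec:reg} treats
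regression and high-order methods, and Section~\ref{sec:conc} concludes.

\section{Computational framework}
\label{sec:frame}

Running times refer to a random access machine with logarithmic cost, and
inputs and outputs are rational. Algorithms may be randomized, in which case
they must succeed with probability at least $2/3$. We say that an algorithm
\emph{has exponent $c$} if its running time is at most $\epsilon^{-c}$ times a
polynomial in the length of its input. The input includes $\epsilon$, so that
logarithmic factors are ignored.

\subsection{Verifiable lines}
\label{subsec:line}

An instance of the problem \Line{} consists of an integer $T$ written in
binary, Boolean circuits $V$ and $S$, and a string $s_0$ with $V(0,s_0)=1$.
The circuits take as input an index $i\in\{0,\dots,T-1\}$ and a string $s$ of
the same length as $s_0$. The circuit $V$ returns a bit and $S$ returns
another such string. By convention $V(T,\cdot)=0$. A solution is either
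\begin{itemize}
\item a pair $(i,s)$ with $V(i,s)=1$ and $V(i+1,S(i,s))=0$, or
\item an index $i$ and two strings $s\ne s'$ with $V(i,s)=V(i,s')=1$.
\end{itemize}
We denote the length of the instance by $\sigma\ge2$. Iterating $S$ from $s_0$
produces a solution in time $\poly(\sigma)\,T$. Our hypothesis is that this
cannot be improved by a power of $T$.

\begin{assumption}
\label{as:line}
For every $\delta>0$, no randomized algorithm solves \Line{} in time
$\poly(\sigma)\,T^{1-\delta}$.
\end{assumption}

The problem is a total version of the sink-of-verifiable-line problem, which
underlies the cryptographic hardness of equilibria and of continuous local
search~\cite{BPR,CHKPRR,HY}. Assumption~\ref{as:line} is an unproved,
quantitative form of that hardness. Its oracle analogue is true: if the
strings along the line are long and random, a query reveals at most one new
string, barring a lucky guess. Explicit candidates for hard instances come
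from continuous verifiable delay functions~\cite{EFKP}, which are designed so
that the $T$th state can be checked quickly but not reached in substantially
fewer than $T$ steps.

We first reduce to circuits of constant depth, made of negations and of
conjunctions with unbounded fan-in. Recall that integers can be compared and
added by such circuits of polynomial size.

\begin{lemma}
\label{le:flat}
From an instance of \Line{}, one can compute in polynomial time an integer
$T'\le\poly(\sigma)T$, a set of nodes $\{0,1\}^\ell$ whose leading bits encode
an index $\idx(v)<T'$, and circuits of constant depth that decide whether a
node is \emph{valid} and compute a node $\nxt(v)$, with the following
properties. A valid node $v_0$ of index $0$ is known. Moreover, a solution can
be computed in polynomial time from
\begin{itemize}
\item any \emph{end}, that is, a valid node $v$ such that $\nxt(v)$ is not a
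valid node of index $\idx(v)+1$;
\item any \emph{collision}, that is, two distinct valid nodes with the same
index.
\end{itemize}
\end{lemma}

\begin{proof}
Extending $V$ by zero, we may suppose that $T$ is a power of two. We may also
suppose that $V$ has fan-in two. The \emph{record} of $(i,s)$ consists of $s$
and of the values of all gates of $V$ on $(i,s)$. Let $\mathcal C$ be a
circuit of fan-in two that maps $(i,s)$ to the record of
$(i+1\bmod T,\,S(i,s))$. Pad it to $G-1$ gates in topological order, where $G$
is a power of two, and let $T'=TG$.

A node is a triple $(iG+k,y,g)$ with $0\le k<G$ and $g\in\{0,1\}^{G-1}$. It is
valid if $y$ is the record of a pair $(i,s)$ with $V(i,s)=1$, and $g$ lists
the values of the first $k$ gates of $\mathcal C$ on $(i,s)$, followed by
zeros. The map $\nxt$ increments the index modulo $T'$. If $k<G-1$, it writes
the value of gate $k+1$. If $k=G-1$, it replaces $y$ by the output of
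$\mathcal C$ and resets $g$ to zero.

Validity is a conjunction of conditions that each involve one gate and a
comparison of $k$ with a constant. The bits of $\nxt(v)$ are obtained in the
same way, so both circuits have constant depth. A valid node is determined by
its index and by $s$, hence a collision gives a solution of the second kind.
An end must have $k=G-1$, and gives a solution of the first kind.
\end{proof}

\subsection{A multilevel objective}
\label{subsec:obj}

Fix an integer $1\le J\le\sigma$ and let $B=\lceil (T')^{1/J}\rceil$. Our
variables are \emph{registers} $r_{j,k}\in\R^\ell$, with $0\le j<J$ and
$0\le k\le B$. Level $j$ moves along the line by $B^j$ steps at a time: the
register $r_{j,0}$ receives a starting node, and $r_{j,k}$ should hold the
node that lies $kB^j$ steps further. The first register that is not yet filled
is served by level $j-1$, which starts from the last filled one. Each filled
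register lowers the objective by enough to pay for restarting level $j-1$.

We fix $C^2$ piecewise polynomial functions on $\R$, with rational data, as
follows.
\begin{itemize}
\item $A$ is nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$.
\item $\beta$ has compact support and values in $[0,1]$. It equals $0$ on
$[-\frac14,\frac14]$ and $1$ on $[\frac34,\frac54]$.
\item $d$ is the squared distance to $\{0,1\}$ on these two intervals. It is
at least $\frac1{16}$ elsewhere, and constant outside a bounded interval.
\item $\cl$ has compact support, $|\cl'|\le1$, and $\cl(t)=t$ on $[-2,2]$.
\item $\psi(t)=\max\{0,1-20t\}^3$.
\end{itemize}
We apply $\beta$ to vectors componentwise and let $D(r)=\sum_l d(r_l)$. Then
\begin{equation}
\label{eq:corner}
D(r)<\tfrac1{16}\ \Longrightarrow\
\beta(r)\in\{0,1\}^\ell,\quad \beta\text{ is constant near }r,\quad
D(r)=\|r-\beta(r)\|^2 .
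\end{equation}
Circuits are extended to inputs in $[0,1]$ by evaluating a negation as $1-t$
and a conjunction as $A(\sum_i(1-t_i))$. The extension has values in $[0,1]$
and is correct on Boolean inputs. At constant depth, its Lipschitz constant is
polynomial in the size of the circuit.

Let $\mathcal T_j(v,v')$ be a constant-depth circuit testing that $v'$ is
valid and that $\idx(v')=\idx(v)+B^j$. For $1\le k\le B$, define
\begin{align*}
\chi_{j,k}&=\mathcal T_j\big(\beta(r_{j,k-1}),\beta(r_{j,k})\big), &
\theta_{j,k}&=\chi_{j,k}\,A\big(100D(r_{j,k})-1\big),\\
\Pi_{j,k}&=A\Big(\sum_{i=1}^k(1-\theta_{j,i})\Big), &
H_j&=-\sum_{k=1}^B\Pi_{j,k-1}\,\chi_{j,k}\,\psi\big(D(r_{j,k})\big),
\end{align*}
with $\Pi_{j,0}=1$. The quantity $\Pi_{j,k}$ indicates whether registers $1$
to $k$ are filled. Every register also has a \emph{target}. For $k=0$, we let
\[
\tau_{J-1,0}=v_0,\qquad
\tau_{j-1,0}=\sum_{k=1}^B(\Pi_{j,k-1}-\Pi_{j,k})\,\beta(r_{j,k-1})
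\quad(1\le j<J),
\]
and for $k\ge1$, we let
\[
\tau_{0,k}=\Pi_{0,k-1}\nxt\big(\beta(r_{0,k-1})\big),\qquad
\tau_{j,k}=\Pi_{j-1,B}\,\beta(r_{j-1,B})\quad(1\le j<J).
\]
Note that $\tau_{j,k}$ never depends on $r_{j,k}$. A register is attracted to
its target by
\[
U(r,\tau)=\sum_{l=1}^\ell\Big(\frac{r_l^2}2+\frac{r_l^4}4
-2\tau_l\cl(r_l)\Big).
\]
For every $r\in\R^\ell$ and $\tau\in\{0,1\}^\ell$, we have
\begin{equation}
\label{eq:pull}
(r_l-\tau_l)\,\frac{\partial U}{\partial r_l}(r,\tau)\ \ge\ (r_l-\tau_l)^2 .
\end{equation}
This is clear if $\tau_l=0$. If $\tau_l=1$, it follows from
$t+t^3-2=(t-1)(t^2+t+2)$ when $|r_l|\le2$, and from $|\cl'|\le1$ otherwise.

\begin{lemma}
\label{le:lip}
There is an integer $P\le\poly(\sigma)$, independent of $B$, such that the
following holds for all $j,k$.
\begin{enumerate}
\item The gradient of $H_j$ with respect to any register has norm at most
$BP$.
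\item The gradient of $U(r_{j,k},\tau_{j,k})$ with respect to any register
other than $r_{j,k}$ has norm at most $P$. So does its gradient with respect
to $r_{j,k}$ when $r_{j,k}\in[-2,2]^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
A register of level $j$ enters at most two of the $\chi_{j,i}$ and two of the
$\theta_{j,i}$, with gradients bounded by $\poly(\sigma)$. The same bound then
holds for every $\Pi_{j,k}$, for each of the $B$ terms of $H_j$, and for the
targets with $k\ge1$. For $\tau_{j-1,0}$, observe that the sums
$S_k=\sum_{i\le k}(1-\theta_{j,i})$ are nondecreasing in $k$, so that
\[
\sum_{k=1}^B\Big|\frac{\partial(\Pi_{j,k-1}-\Pi_{j,k})}{\partial\theta_{j,i}}\Big|
=|A'(S_i)|+\sum_{k>i}|A'(S_k)-A'(S_{k-1})|
\le\|A'\|_\infty+\int_\R|A''| .
\]
Since $\cl$ is bounded, the statements on $U$ follow.
\end{proof}

Let $\gamma=16BP$, let $\Gamma$ be the smallest fourth power of an integer
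with $\Gamma\ge\gamma P$, and let $\mu=1/(2\Gamma BP)$. The objective is
\begin{equation}
\label{eq:Phi}
\Phi=\sum_{j=0}^{J-1}w_j\Phi_j,\qquad
\Phi_j=H_j+\gamma\,U(r_{j,0},\tau_{j,0})
+\mu\sum_{k=1}^BU(r_{j,k},\tau_{j,k}),
\end{equation}
with weights $w_j=\Gamma^{j+1-J}$. Two features will be essential. First,
$\Phi_j$ only involves levels $j-1$, $j$ and $j+1$. Second, the ratio
$\Gamma\le256BP^2$ is \emph{linear} in $B$. Since $B^J\le2^JT'$, this gives
\begin{equation}
\label{eq:w0}
w_0^{-1}\le\sigma^{\cO(J)}\,T .
\end{equation}

\section{Complexity analysis}
\label{sec:wcc}

Section~\ref{subsec:lemmas} describes the stationary points of $\Phi$ and
shows how to replace $\Phi$ by a quartic polynomial. The complexity bounds are
derived in Section~\ref{subsec:main}.

\subsection{Stationarity lemmas}
\label{subsec:lemmas}

\begin{lemma}
\label{le:stat}
Suppose that $\|\nabla_{r_{j,k}}\Phi\|\le w_j\mu/10$ for all $j,k$. Round each
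register to a nearest point of $\{0,1\}^\ell$. Then the resulting nodes,
together with their successors, contain an end or a collision.
\end{lemma}

\begin{proof}
The gradient of $\Phi/w_j$ with respect to $r_{j,k}$ has three parts: the
gradient of $H_j$, that of the term $U(r_{j,k},\tau_{j,k})$ with its factor
$\gamma$ or $\mu$, and a \emph{reaction} that comes from the targets of other
registers. These targets are $\tau_{j-1,0}$, the $\tau_{j+1,i}$ with $i\ge1$
and, if $j=0$, the $\tau_{0,i}$ with $i\ge1$. By Lemma~\ref{le:lip}, the norm
of the reaction is at most
\begin{equation}
\label{eq:react}
\gamma P/\Gamma+\Gamma\mu BP+\mu BP\le2 .
\end{equation}

\emph{Step 1: every level is in a Boolean state.} We prove the following by
downward induction on $j$:
\begin{enumerate}
\item[(a)] $\beta(r_{j,0})=\tau_{j,0}\in\{0,1\}^\ell$;
\item[(b)] there is $k_j\in\{0,\dots,B\}$ such that $\theta_{j,k}=1$ for
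$1\le k\le k_j$, and $\theta_{j,k_j+1}=0$ if $k_j<B$.
\end{enumerate}
When (a) and (b) hold, the vectors $v_{j,k}=\beta(r_{j,k})$ with $k\le k_j$
are Boolean by~\eqref{eq:corner}. Moreover, $\Pi_{j,k}$ equals $1$ for
$k\le k_j$ and $0$ for $k>k_j$. Hence $\tau_{j-1,0}$ equals $v_{j,k_j}$ if
$k_j<B$, and $0$ if $k_j=B$. As $\tau_{J-1,0}=v_0$, we may suppose in the
induction that $\tau_{j,0}$ is Boolean.

By Lemma~\ref{le:lip} and~\eqref{eq:react}, we have
$\gamma\|\nabla_rU(r_{j,0},\tau_{j,0})\|\le BP+2+\mu/10\le4BP$.
With~\eqref{eq:pull}, this gives $\|r_{j,0}-\tau_{j,0}\|_\infty\le\frac14$,
and (a) follows.

For (b), suppose that $\theta_{j,1}=\dots=\theta_{j,k-1}=1$ and
$0<\theta_{j,k}<1$. Let $r=r_{j,k}$ and $v=\beta(r)$. Since
$D(r)<\frac1{50}$, both arguments of $\chi_{j,k}$ are Boolean. Thus
$\chi_{j,k}=1$, and $\frac1{100}<\|r-v\|^2<\frac1{50}$. Differentiate along
the unit vector $(r-v)/\|r-v\|$. All the $\chi_{j,i}$ are constant in this
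direction by~\eqref{eq:corner}, while $\theta_{j,k}$, and therefore every
$\Pi_{j,i}$, is nonincreasing. The terms of $H_j$ with index different from
$k$ thus have nonnegative derivatives. The term of index $k$ has derivative
\[
-2\psi'(D(r))\,\|r-v\|\ \ge\ 2\cdot60\cdot\big(\tfrac35\big)^2\cdot\tfrac1{10}
\ >\ 4 .
\]
The directional derivative of $\Phi/w_j$ then exceeds $4-2-\mu P\ge\frac32$, a
contradiction.

\emph{Step 2: choice of a register.} If $k_{J-1}=B$, then $v_{J-1,B}$ has
index $B^J\ge T'$, which is impossible. Let $j$ be the smallest level such
that $k_i<B$ for all $i\ge j$. Put $k=k_j+1$, $r=r_{j,k}$ and
$\tau=\tau_{j,k}$. The node $v_{j,k_j}$ is valid. Indeed, for $i\ge j$, the
node $v_{i,k_i}$ has passed a test if $k_i\ge1$, and it is a copy of
$v_{i+1,k_{i+1}}$ or of $v_0$ if $k_i=0$.

If $j\ge1$, then $k_{j-1}=B$ and $v_{j-1,0}=v_{j,k_j}$. Hence
$\tau=v_{j-1,B}$ is valid and has index $\idx(v_{j,k_j})+B^j$. If $j=0$, then
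$\tau=\nxt(v_{0,k_0})$, and the same conclusion holds unless $v_{0,k_0}$ is an
end. We may therefore suppose that $\mathcal T_j(v_{j,k_j},\tau)=1$.

\emph{Step 3: the gradient at this register.} Each $\Pi_{j,i}$ has values in
$[0,1]$ and is currently equal to $0$ or $1$, so its gradient vanishes. Apart
from these functions, $r$ only enters the targets and the terms of $H_j$ of
index larger than $k$ through expressions that are multiplied by some
$\Pi_{j,i}$ with $i\ge k$, or by a difference of two of them. These factors
are zero. Consequently there is no reaction, and
\begin{equation}
\label{eq:active}
\nabla_r\Phi/w_j=-\nabla_r\big[\chi_{j,k}\,\psi(D(r))\big]
+\mu\nabla_rU(r,\tau).
\end{equation}
The bracket is a nonnegative function. If it vanishes, then so does its
gradient. If it is positive, then $D(r)<\frac1{20}$ and $\beta(r)$ is a valid
node with the same index as $\tau$. Either this is a collision, or
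$\beta(r)=\tau$ and the first term of~\eqref{eq:active} is a nonnegative
multiple of $r-\tau$.

In the absence of a collision, we take the inner product of~\eqref{eq:active}
with $r-\tau$ and use~\eqref{eq:pull} to obtain
$\mu\|r-\tau\|^2\le\frac\mu{10}\|r-\tau\|$. Thus $\beta(r)=\tau$ and
$D(r)\le\frac1{100}$. This gives $\theta_{j,k}=1$, contrary to the definition
of $k_j$.
\end{proof}

Shrinking the variables of $\Phi$ would make its high-order derivatives large.
We therefore need to replace $\Phi$ by a polynomial of degree four without
creating stationary points.

A \emph{network of size $K\ge2$} has at most $K$ real inputs $x$ and at most
$K$ units, arranged in layers. Unit $g$ forms an affine function $v_g$ of $x$
and of the outputs of earlier layers, and returns $u_g=a_g(v_g)$. The value
$h(x)$ of the network is an affine function of the $u_g$. All affine
coefficients are bounded by $K$. Each $a_g$ is a $C^2$ piecewise polynomial
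supported in $[-K,K]$, with $|a_g|,|a_g'|,|a_g''|\le K$. The data are
rational, with total length at most $K$.

\begin{lemma}
\label{le:net}
Fix the number of layers. Given a network of size $K$ and $\eta\in(0,1)$, one
can compute in time $\poly(K/\eta)$ an integer $N_0\le\poly(K/\eta)$ and a
polynomial $q(x,z)$ of degree at most four, with at most $N_0$ variables and
coefficients bounded by $N_0$, such that at every point $(x,z)$:
\begin{enumerate}
\item[(i)] if $\|\nabla_zq\|\le1/N_0$, then
$\|\nabla_xq-\nabla h(x)\|\le\eta$;
\item[(ii)] $\|z\|^3+\|\nabla_xq\|\le N_0(1+\|\nabla_zq\|)$;
\item[(iii)] $q\ge\|z\|_4^4/N_0-N_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We successively choose $\kappa$ small, $\Lambda$ large and $\zeta$ small, so
that $1/\kappa$, $\Lambda$ and $1/\zeta$ are all polynomial in $K/\eta$.

\emph{Construction.} The functions $a_g$ and $a_g'$ are bounded by $K$ and
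$K$-Lipschitz. Convolving $a_g$ with the Poisson kernel
$\nu/(\pi(\nu^2+t^2))$ therefore changes both by $\cO(K\sqrt\nu)$, uniformly
on $\R$. Replacing the convolution by a Riemann sum of mesh $\nu'$ adds an
error $\cO(K^2\nu'/\nu^3)$ to both. We thus obtain rational numbers $c_{g,l}$
and affine functions $t_{g,l}$ such that
\begin{equation}
\label{eq:poisson}
\tilde a_g(v)=\sum_l\frac{c_{g,l}}{1+t_{g,l}(v)^2}
\quad\text{satisfies}\quad
|\tilde a_g-a_g|\le\kappa,\quad|\tilde a_g'-a_g'|\le\kappa\quad\text{on }\R .
\end{equation}
The number of terms and all coefficients are bounded by some
$K_1\le\poly(K/\kappa)$.

For every term we introduce a complex variable $z_{g,l}$, that is, two real
variables. From now on $u_g$ stands for $\sum_lc_{g,l}\re z_{g,l}$, so that
$v_g$ and $t_{g,l}=t_{g,l}(v_g)$ are affine in $x$ and in the variables of
earlier layers. With $o(u)$ the affine output of the network, we let
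\[
q(x,z)=o(u)+\sum_{g,l}\Big(\Lambda\,\big|(1-\ii t_{g,l})z_{g,l}-1\big|^2
+\zeta|z_{g,l}|^4\Big).
\]
This polynomial has degree at most four. Property (iii) holds because $o(u)$
is affine in $z$.

We call the terms multiplied by $\Lambda$ penalties. Let $\lambda_g$ be the
derivative with respect to $v_g$ of the penalties of unit $g$. Then
\begin{equation}
\label{eq:back}
\nabla_xq=\sum_g\lambda_g\nabla_xv_g,\qquad\text{and we set}\quad
p_g=\frac{\partial o}{\partial u_g}
+\sum_{g'}\lambda_{g'}\frac{\partial v_{g'}}{\partial u_g},
\end{equation}
where the last sum only involves later layers. Consider one pair $(g,l)$ and
drop the indices. Write $e=(1-\ii t)z-1$. The gradient of $q$ with respect to
$z$, viewed as a complex number, is
\begin{equation}
\label{eq:xi}
\xi=2\Lambda(1+\ii t)e+pc+4\zeta|z|^2z .
\end{equation}
With $\Delta=|\xi-pc|$, it follows that
\begin{equation}
\label{eq:zbound}
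\big(2\Lambda(1+t^2)+4\zeta|z|^2\big)|z|\le2\Lambda\sqrt{1+t^2}+\Delta .
\end{equation}
The derivative of the penalty with respect to $t$ is
\begin{equation}
\label{eq:dt}
\pi:=2\Lambda\re(-\ii z\bar e)=2\Lambda\big(t|z|^2-\im z\big).
\end{equation}

\emph{Proof of (ii).} If $\Delta\le2\Lambda\sqrt{1+t^2}$,
then~\eqref{eq:zbound} gives $|z|\le2/\sqrt{1+t^2}$, so that $|z|$ and
$|t||z|^2$ are at most $2$. Otherwise, the left-hand side
of~\eqref{eq:zbound} is at most $2\Delta$, whence
\[
|z|\le\Delta/\Lambda,\qquad|z|^3\le\Delta/(2\zeta),\qquad
|t||z|^2\le\Delta/\sqrt{8\Lambda\zeta}.
\]
In both cases, $|z|^3+|\pi|\le\poly(K/\eta)(1+|\xi|+|p|)$. Going backward
through the fixed number of layers with~\eqref{eq:back} proves (ii).

\emph{Proof of (i).} Suppose that $\|\nabla_zq\|\le\zeta$. Let $K_2$ be
$3K^3$ raised to the number of layers, and take $\kappa\le1/(K_2+1)$. Consider
a unit with $|p_g|\le K_2$. For $\Lambda$ large, \eqref{eq:zbound} gives
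$|z|\le2$, so that $\xi'=\xi-4\zeta|z|^2z$ has modulus at most $33\zeta$.
By~\eqref{eq:xi} and~\eqref{eq:dt},
\[
e=\frac{\xi'-pc}{2\Lambda(1+\ii t)},\qquad z=\frac{1+e}{1-\ii t},\qquad
\pi=\re\frac{\ii\,(pc-\overline{\xi'})(1+e)}{(1-\ii t)^2}.
\]
In particular, $|e|\le(33\zeta+K_1K_2)/(2\Lambda)$. The real parts of
$1/(1-\ii t)$ and $\ii/(1-\ii t)^2$ are $1/(1+t^2)$ and its derivative.
Summing over $l$ and using~\eqref{eq:poisson}, we obtain for $\Lambda$ large
and $\zeta$ small that
\begin{equation}
\label{eq:unit}
|u_g-a_g(v_g)|\le2\kappa,\qquad
|\lambda_g-a_g'(v_g)p_g|\le(K_2+1)\kappa .
\end{equation}
Hence $|\lambda_g|\le K|p_g|+1$. By~\eqref{eq:back}, we also have
$|p_g|\le K+K^2\max_{g'}|\lambda_{g'}|$, the maximum being over later layers.
Backward induction now shows that $|p_g|\le K_2$, and
thus~\eqref{eq:unit}, holds for every unit.

With zero right-hand sides, \eqref{eq:unit} and~\eqref{eq:back} would be the
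evaluation of the network and the chain rule for $\nabla h(x)$. Since $a_g$
and $a_g'$ are $K$-Lipschitz, each layer amplifies the errors by a factor
$\poly(K)$, first forward for the $v_g$ and then backward for the
$\lambda_g$. Therefore $\|\nabla_xq-\nabla h(x)\|\le\kappa\poly(K)$, where the
polynomial does not depend on $\kappa$. It remains to take
$\kappa=\eta/\poly(K)$ and $N_0$ large enough.
\end{proof}

\subsection{Main results}
\label{subsec:main}

We now combine the two lemmas and rescale each level separately. The term
$Y^3$ in property (c) below will absorb Taylor remainders in
Section~\ref{sec:reg}.

\begin{proposition}
\label{pr:quartic}
There is an absolute constant $C$ with the following property. Given an
instance of \Line{} and an integer $1\le J\le\sigma$, let
$N=\lceil\sigma T^{1/J}\rceil^C$. In time $\poly(N)$, one can compute a
polynomial $Q$ of degree at most four in $n\le N$ variables, with coefficients
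in $[-N,N]$, and scales $\omega_1,\dots,\omega_n\in(0,1]$ with
\[
\omega_{\min}:=\min_i\omega_i\ \ge\ \sigma^{-CJ}\,T^{-1/4},
\]
such that:
\begin{enumerate}
\item[(a)] $Q(x)-Q(0)\ge\|x\|^4/N-N$ for every $x$;
\item[(b)] $\omega_{i'}\le N\omega_i$ whenever $x_i$ and $x_{i'}$ occur in a
common monomial;
\item[(c)] if $|\partial_iQ(x)|\le\omega_i^3(1+Y^3)/N$ for all $i$, where
$Y=\max_i|x_i|/\omega_i$, then a solution of the instance can be computed in
time $\poly(N)$ after comparing each $x_i$ with $\omega_i/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Phi_j=G_j+h_j$, where $G_j$ collects the terms $r_l^2/2+r_l^4/4$ with
their factors $\gamma$ or $\mu$. The function $h_j$ is built from affine maps,
the five univariate functions of Section~\ref{subsec:obj}, and products of two
bounded quantities. A product is a difference of two squares. The functions
$\beta$, $\cl$ and, up to a constant, $d$ have compact support. The functions
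$A$, $\psi$ and $t^2$ are only applied to arguments bounded by
$\poly(B\sigma)$, and can be cut off outside the range of these arguments.
Thus $h_j$ is a network of size $\poly(B\sigma)$. Its number of layers is an
absolute constant, and its inputs are the registers of levels $j-1$, $j$ and
$j+1$.

Apply Lemma~\ref{le:net} to $h_j$ with $\eta=\mu/(60\Gamma)$. This yields a
polynomial $q_j$ with its own variables $z_j$, and we may use a common bound
$N_0\le\poly(B\sigma)$. Let $y_j$ consist of $z_j$ and of the registers of
level $j$, and define
\[
\tilde Q(y)=\sum_{j}w_j(G_j+q_j),\qquad
Q(x)=\tilde Q\big((x_i/\omega_i)_i\big),
\]
where $\omega_i=w_j^{1/4}$ for the coordinates of $y_j$. These scales are
rational, and~\eqref{eq:w0} gives the bound on $\omega_{\min}$.

A monomial of $G_j+q_j$ has degree at most four and only involves variables
with $w_j/\Gamma\le\omega_i^4\le\min\{1,\Gamma w_j\}$. Its coefficient is
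therefore multiplied by at most $\Gamma$ in $Q$, and (b) holds. By
Lemma~\ref{le:net}(iii) and the identity
$\sum_jw_j\|y_j\|_4^4=\|x\|_4^4$, we have
\[
Q(x)\ge\min\{\mu/4,1/N_0\}\,\|x\|_4^4-JN_0 ,
\]
which implies (a) for $C$ large.

Suppose now that the hypothesis of (c) holds. Then $Y=\|y\|_\infty$, and
\[
\|\nabla_{y_j}\tilde Q\|\le w_j\Xi\quad\text{for all }j,\qquad
\text{where}\quad\Xi=\sqrt n\,(1+Y^3)/N .
\]
As $z_j$ only occurs in $q_j$, we have $\|\nabla_{z_j}q_j\|\le\Xi$. By
Lemma~\ref{le:net}(ii), both $\|z_j\|^3$ and the gradient of $q_j$ with respect
to the registers are bounded by $N_0(1+\Xi)$. A coordinate $t$ of a register
of level $j$ only occurs in $G_j$, $q_{j-1}$, $q_j$ and $q_{j+1}$, so that
\[
\mu|t+t^3|\le\Xi+3\Gamma N_0(1+\Xi).
\]
Altogether, $Y^3\le N_1(1+\Xi)$ with $N_1=4\Gamma N_0/\mu$. If
$N\ge2\sqrt nN_1$, this gives $1+Y^3\le4N_1$, and thus
$\Xi\le4\sqrt nN_1/N$. For $C$ large, we obtain $\Xi\le\min\{1/N_0,\mu/20\}$.
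Lemma~\ref{le:net}(i) then applies to every $q_j$, and
\[
\|\nabla_{r_{j,k}}\Phi\|\le w_j(\Xi+3\Gamma\eta)\le w_j\mu/10 .
\]
By Lemma~\ref{le:stat}, it suffices to round the registers and to search them
and their successors for an end or a collision. Lemma~\ref{le:flat} then
provides a solution.
\end{proof}

We call a polynomial $f$ of degree at most four a \emph{normalized quartic} if
it is coercive, its coefficients lie in $[-1,1]$, and its level set
$\{f\le f(0)\}$ is contained in the unit ball.

\begin{theorem}
\label{th:lower}
Suppose that an algorithm with exponent $c\ge0$ finds an $\epsilon$-stationary
point of every normalized quartic. Then, for every $\delta>0$, \Line{} can be
solved in time $\poly(\sigma)\,T^{3c/4+\delta}$. If $c=0$, it can be solved in
time $\poly(\sigma)$. In particular, Assumption~\ref{as:line} implies that
$c\ge4/3$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:quartic}(a), $f(x)=Q(Nx)/N^5$ is a normalized quartic.
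Let $\epsilon=\omega_{\min}^3/N^5$. If $x$ is $\epsilon$-stationary for $f$,
then $\|\nabla Q(Nx)\|\le\omega_{\min}^3/N$, and property (c) yields a
solution. The total time is at most
\begin{equation}
\label{eq:time}
\poly(N)\,\omega_{\min}^{-3c}\le\sigma^{\cO(J)}\,T^{3c/4+\cO(1/J)},
\end{equation}
where the implied constants depend on the algorithm but not on $J$. For the
first claim, we take $J$ to be a large constant, padding the instance if
$\sigma<J$. For the second, we take $J=\sigma$, so that $N\le\poly(\sigma)$.
\end{proof}

We turn to the upper bound. It follows Hinder's method~\cite{Hinder}, which
itself builds on the ``convex until proven guilty'' principle
of~\cite{CDHS17}. We give a proof because Tukey's loss does not satisfy the
assumptions of these works. What is new is that a one-sided bound on the
fourth derivative suffices.

\begin{assumption}
\label{as:smooth}
The function $f$ is $C^2$ and bounded below by $\flow$. Its gradient is
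$L$-Lipschitz on every unit ball centered in $\{f\le f(x_0)\}$. There is
$M\ge1$ such that, for every $x$ and every unit vector $e$, the second
derivative of $t\mapsto f(x+te)-Mt^4/24$ is concave.
\end{assumption}

By mollification, the last condition implies that the fourth-order divided
differences of $f$ along any line are at most $M/24$.

\begin{algorithm}[ht!]
\caption{One round of the cutting plane method, from a point $z$}
\label{alg:cut}
\begin{algorithmic}[1]
\STATE Let $R=(\epsilon/(12M))^{1/3}$, $\nu=6MR^2$,
$h=\epsilon/(8(L+\nu))$ and $g(x)=f(x)+\frac\nu2\|x-z\|^2$.
\STATE Run the central-cut ellipsoid method from the ball of center $z$ and
radius $R$ until the volume is below $h^n/n!$. At a center $x$ in the ball,
cut with $\nabla g(x)$, or arbitrarily if $\nabla g(x)=0$. At other centers,
cut with $x-z$.
\STATE Let $X$ be the set of centers in the ball, and let $y_0$ minimize $g$
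on $X$.
\STATE If $\|y_0-z\|\ge R/2$, start the next round from $y_0$.
\STATE Otherwise, if $\|\nabla g(y_0)\|\le\epsilon/2$, stop and output $y_0$.
\STATE Otherwise, find $x\in X$ and one of the $2n$ points
$y=y_0-h\frac{\nabla g(y_0)}{\|\nabla g(y_0)\|}\pm\frac h2e_i$ such that
$\nabla g(x)^\T(y-x)\ge0$. Start the next round from the point
$y\pm4R\frac{x-y}{\|x-y\|}$ with the smaller value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:upper}
Let Assumption~\ref{as:smooth} hold. Started from $x_0$,
Algorithm~\ref{alg:cut} outputs an $\epsilon$-stationary point $x$ with
$f(x)\le f(x_0)$ within
\[
\cO\big(1+(f(x_0)-\flow)M^{1/3}\epsilon^{-4/3}\big)
\]
rounds. Each round uses $\poly(n,\log(2+L/\epsilon))$ evaluations of $f$ and
$\nabla f$ and arithmetic operations.
\end{theorem}

\begin{proof}
We have $R\le1$, $\nu R=\epsilon/2$ and $h\le R/4$. The ellipsoid method takes
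$\cO(n^2\log(nR/h))$ iterations, where $R/h\le8(1+2L/\epsilon)$. Since
$z\in X$, we have $g(y_0)\le f(z)$. A point returned on line~5 thus has the
required properties, and on line~4 we get
$f(y_0)\le f(z)-\frac34MR^4$. It remains to show that line~6 is well defined
and gives at least the same decrease.

Each of the $2n$ points $y$ lies in the ball and satisfies
\[
g(y)\le g(y_0)-\tfrac{\epsilon h}4+\tfrac{L+\nu}2\big(\tfrac{3h}2\big)^2
<g(y_0).
\]
Their convex hull has volume $h^n/n!$, so one of them is outside the final
ellipsoid. It was removed by a cut at some $x\in X$, and the pair $(x,y)$
exists.

For any such pair, let $a=\|x-y\|\in(0,2R]$ and
$\varphi(t)=g(y+t(x-y)/a)$. Then $\varphi(a)\ge\varphi(0)$ and
$\varphi'(a)\le0$. Newton's interpolation formula reads
\[
\varphi(t)=p(t)+t(t-a)^2\,\varphi[0,a,a,t],
\]
where $p$ is the quadratic that matches $\varphi(0)$, $\varphi(a)$ and
$\varphi'(a)$. For $s=4R$ and $t=\pm s$, we have
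\[
p(t)-\varphi(0)\le\frac{\varphi(a)-\varphi(0)}{a^2}\,t(2a-t)\le0 .
\]
Moreover, $\varphi[0,a,a,s]-\varphi[0,a,a,-s]\le2sM/24$. Hence
$\varphi[0,a,a,s]\le sM/24$ or $\varphi[0,a,a,-s]\ge-sM/24$, and
\[
\min\{\varphi(s),\varphi(-s)\}\le\varphi(0)+\tfrac M{24}s^2(s+a)^2
\le f(z)+24MR^4 .
\]
Both points are at distance at least $3R$ from $z$, where $g-f\ge27MR^4$. The
next iterate therefore has value at most $f(z)-3MR^4$.
\end{proof}

For the explicit problems of this paper, $f$ and $\nabla f$ can be evaluated
exactly at rational points, and Theorem~\ref{th:upper} carries over to bit
complexity. One reduces $\epsilon$ by a bounded factor to make $R$ rational
and uses the finite-precision ellipsoid method~\cite[Section~3.2]{GLS}. The
lengths $h$ and $4R$ of the two normalized steps on line~6 may be increased by
up to one percent while keeping a decrease of $\frac34MR^4$. Finally, each new
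iterate is rounded to polynomially many bits, at the price of half of that
decrease. For normalized quartics, $L$, $M$ and $f(0)-\flow$ are polynomial in
$n$, which gives the following result.

\begin{corollary}
\label{co:quartic}
An $\epsilon$-stationary point of a normalized quartic can be found with
exponent $4/3$. Under Assumption~\ref{as:line}, no smaller exponent is
possible.
\end{corollary}

\subsection{Interpretation of the exponent}
\label{subsec:interp}

The two bounds rest on the same balance. In a ball of radius $R$, a function
with bounded fourth derivatives can only hide nonconvex features of height
$R^4$, while a slope $\epsilon$ gains $\epsilon R$. These quantities agree for
$R=\epsilon^{1/3}$. Algorithm~\ref{alg:cut} collects a decrease
$\epsilon^{4/3}$ from such a ball in polynomial time. In
Proposition~\ref{pr:quartic}, the finest level has this radius and this
decrease, and it spends them on one step of the line. Higher derivatives
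cannot help, because they vanish.

Some hypothesis is unavoidable in the lower bound. The problem has solutions
of polynomial length that can be checked in polynomial time, so its exponent
would be zero if $\mathrm P=\mathrm{NP}$.

\section{Application to nonconvex regression}
\label{sec:reg}

We now consider the objectives of~\cite{CRR}, namely
\begin{equation}
\label{eq:reg}
f(x)=\frac1m\sum_{i=1}^m\phi(a_i^\T x-b_i),\qquad\|a_i\|\le1,
\end{equation}
where $\phi$ is the smoothed biweight loss or Tukey's loss with parameter
$\sqrt6$:
\[
\phi_{SB}(t)=\frac{t^2}{1+t^2},\qquad
\phi_{TB}(t)=1-\max\Big\{0,1-\frac{t^2}6\Big\}^3 .
\]
Both losses are flat at infinity, so that points far from the data are
trivially $\epsilon$-stationary. The \emph{regression problem} is therefore to
find an $\epsilon$-stationary point with $f(x)\le f(0)$. Every descent method
started at the origin meets the last requirement.

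\subsection{Univariate constructions}
\label{subsec:uni}

Call $g$ a \emph{block} if
$g(t)=\sum_l[\phi(\alpha_lt+\beta_l)-\phi(\beta_l)]$ for finitely many real
algebraic numbers $\alpha_l$ and $\beta_l$ with $|\beta_l|<\sqrt6$. No weights
or signs are allowed in this sum.

\begin{lemma}
\label{le:blocks}
Let $\phi\in\{\phi_{SB},\phi_{TB}\}$. There is a constant $C_0$ such that:
\begin{enumerate}
\item[(i)] for each $k\in\{1,2,3,4\}$ and each sign, some block $g$ satisfies
$|g'(t)\mp kt^{k-1}|\le C_0t^4$ on $\R$;
\item[(ii)] some block $W\ge0$, with all $\alpha_l\ne0$, satisfies
$|W'(t)|\le C_0t^4$ on $\R$ and $W(t)\ge1/108$ for $|t|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A block is analytic near $0$ and has a bounded derivative. The bounds on $g'$
and $W'$ thus only concern Taylor coefficients of order at most four at $0$.

(i) Let $\mathcal S\subset\R^4$ be the set of finite sums of vectors
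$(\alpha^k\phi^{(k)}(\beta)/k!)_{k=1}^4$, with $\alpha\in\R$ and
$|\beta|<\sqrt6$. We claim that $\mathcal S=\R^4$.

First, fix $\beta$ at which the four derivatives are nonzero. The sum of four
such vectors, as a function of $(\alpha_1,\dots,\alpha_4)$, has a Jacobian of
Vandermonde type, which is nonsingular at distinct values. Hence $\mathcal S$
contains a ball, with center $s_0$ and radius $r>0$.

Next, each of $\phi',\dots,\phi^{(4)}$ changes sign on $(-\sqrt6,\sqrt6)$. For
odd orders this follows from symmetry. For even orders, compare $\beta=0$ with
$\beta=1$ for $\phi_{SB}$, and with $\beta=2$ for $\phi_{TB}$. Given
$\lambda\in\R^4$ with last nonzero entry $\lambda_k$, choose $\beta$ with
$\lambda_k\phi^{(k)}(\beta)<0$ and let $\alpha\to\infty$. This shows that
$\mathcal S$ is contained in no half-space. Consequently, finitely many
$s_1,\dots,s_I\in\mathcal S$ positively span $\R^4$.

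Take an integer $K>\sum_{i\ge1}\|s_i\|/r$. Any $v\in\R^4$ can be written as
$Ks_0+\sum_{i\ge1}c_is_i$ with $c_i\ge0$. Then
$v-\sum_{i\ge1}\lfloor c_i\rfloor s_i$ is $K$ times a point of the ball, so
that $v\in\mathcal S$. This proves the claim. For a fixed number of terms, the
parameters that produce $\pm t^k$ up to order four form a semialgebraic set
defined over $\mathbb Q$. Once nonempty, this set contains an algebraic point.

(ii) For $\phi_{SB}$, we use the identity
\[
W(t):=\phi(t/\sqrt2)+\phi(t-1)+\phi(t+1)-1=\frac{2t^6}{(2+t^2)(4+t^4)},
\]
whose right-hand side is at least $2/15$ for $|t|\ge1$. For $\phi_{TB}$, both
$\phi''$ and $\phi^{(4)}$ vanish at $t_0=\sqrt{6/5}$, where
$\phi(t_0)=61/125$. Let $W(t)=\phi(t+t_0)+\phi(t-t_0)-2\phi(t_0)$. Then
$W(t)=t^6/108$ for $|t|\le\sqrt6-t_0$. For larger $|t|$, one of the first two
terms equals $1$, and $W(t)\ge3/125$.
\end{proof}

\subsection{Complexity of the regression problem}
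\label{subsec:regmain}

\begin{theorem}
\label{th:reg}
Let $\phi\in\{\phi_{SB},\phi_{TB}\}$.
\begin{enumerate}
\item The regression problem can be solved with exponent $4/3$.
\item If it can be solved with exponent $c\ge0$, even only for data with
$|b_i|\le3$, then the conclusions of Theorem~\ref{th:lower} hold. In
particular, Assumption~\ref{as:line} implies that $c\ge4/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Both losses satisfy $0\le\phi\le1$ and $|\phi''|\le2$, and
we have $\phi_{SB}^{(4)}\le24$. For Tukey's loss, $\phi^{(4)}\le8$ away from
$\pm\sqrt6$, and $\phi'''$ jumps \emph{downward} by $4\sqrt6/3$ at both of
these points. In both cases $\phi''(t)-12t^2$ is concave.
Assumption~\ref{as:smooth} thus holds with $\flow=0$, $L=2$ and $M=24$, and
Theorem~\ref{th:upper} applies.

\emph{Construction of the data.} Take $Q$, $N$ and $\omega_i$ from
Proposition~\ref{pr:quartic}. For $\alpha,\rho\in(0,1]$ to be chosen, let
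$Q_\rho(x)=\rho^4(Q(x/\rho)-Q(0))$. Its coefficients are bounded by $N$, and
\begin{equation}
\label{eq:coer}
Q_\rho(x)\ge\|x\|^4/N-N\rho^4 .
\end{equation}
Apply to each monomial the polarization identity
\[
x_{i_1}\cdots x_{i_k}=\frac1{2^kk!}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\,
(e_1x_{i_1}+\dots+e_kx_{i_k})^k .
\]
This writes $\alpha^4Q_\rho$ as a sum of at most $16(n+1)^4$ terms
$\pm(u^\T x)^k$ with $1\le k\le4$. Here $\|u\|_1\le4\alpha N$, and $u$ is
supported on the variables of one monomial. Replace each term by $g(u^\T x)$,
where $g$ is the corresponding block of Lemma~\ref{le:blocks}(i). This uses
$m_1\le\poly(N)$ data points. Then add $m_2=108(m_1+1)$ copies of $W(x_i)$ for
every $i$.

Let $F$ be the sum of the losses over all these data points. Then
\[
F(x)-F(0)=\alpha^4Q_\rho(x)+E(x)+m_2\sum_{i=1}^nW(x_i),
\]
where $E$ is the error made by the blocks $g$. Let $\bar x_i$ be the largest
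$|x_{i'}|$ such that $i'=i$ or $x_{i'}$ shares a monomial with $x_i$. By
Lemma~\ref{le:blocks}, there is an integer $N_2\le\poly(N)$, independent of
$\alpha$ and $\rho$, such that
\begin{equation}
\label{eq:err}
|E(x)|\le N_2\alpha^5\|x\|^5,\qquad
|\partial_iE(x)|+m_2|W'(x_i)|\le N_2\bar x_i^4 .
\end{equation}
We choose
\[
\alpha=\frac1{2N^2N_2},\qquad\rho=\frac{\alpha^4}{2N^5N_2},\qquad
\epsilon_0=\frac{\alpha^4\rho^3\omega_{\min}^3}N .
\]

\emph{Decoding.} Suppose that
\begin{equation}
\label{eq:good}
\|x\|_\infty\le1,\qquad F(x)-F(0)\le N\alpha^4\rho^4,\qquad
\|\nabla F(x)\|\le\epsilon_0 .
\end{equation}
Since $\|x\|\le N$, we have $|E(x)|\le\alpha^4\|x\|^4/(2N)$. Together
with~\eqref{eq:coer} and $W\ge0$, this gives $\|x\|\le2N\rho$. Let $x'=x/\rho$
and $Y=\max_i|x_i'|/\omega_i$. By Proposition~\ref{pr:quartic}(b), we have
$\bar x_i\le N\rho\,\omega_iY$, and therefore
$\bar x_i^4\le2N^4\rho^4\omega_i^3Y^3$. It follows from~\eqref{eq:err} that
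\[
|\partial_iQ(x')|\le\frac{\epsilon_0+N_2\bar x_i^4}{\alpha^4\rho^3}
\le\frac{\omega_i^3(1+Y^3)}N .
\]
Proposition~\ref{pr:quartic}(c) then yields a solution of \Line{}.

\emph{Rounding.} Round the nonzero entries of the data to
$\cO(\log(N/\epsilon_0))$ bits, and call the resulting sum $\hat F$. This
takes time $\poly(N)$, because the blocks involve finitely many fixed
algebraic numbers. The precision can be chosen so that, on the cube
$\|x\|_\infty\le1$, values change by at most $N\alpha^4\rho^4/2$ and gradients
by at most $\epsilon_0/2$. Since $t\phi'(t)$ is bounded, we can also ensure
that the terms coming from $W$ change by at most $1/4$ in total, uniformly on
$\R^n$. If $\|x\|_\infty\ge1$, we then have
\[
\hat F(x)-\hat F(0)\ge-m_1+m_2/108-1/2>0 .
\]
Hence every point with $\hat F(x)\le\hat F(0)$ and
$\|\nabla\hat F(x)\|\le\epsilon_0/2$ satisfies~\eqref{eq:good}.

Finally, there are $m\le\poly(N)$ data points. Their responses lie in
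$[-3,3]$, and the norms of their vectors are bounded by an absolute integer
constant $C_1$. The function $f(x)=\hat F(x/C_1)/m$ thus has the
form~\eqref{eq:reg}. With $\epsilon=\epsilon_0/(2mC_1)$, any solution of the
regression problem gives a solution of \Line{}. As
$\epsilon^{-1}\le\poly(N)\,\omega_{\min}^{-3}$, the bound~\eqref{eq:time}
holds again, and we conclude as in Theorem~\ref{th:lower}.
\end{proof}

Under Assumption~\ref{as:line}, the difference in smoothness between the two
losses therefore has no effect on the worst-case exponent. Analyticity brings
no gain, and the singularities of Tukey's loss have the favorable sign.

\subsection{Consequences for high-order methods}
\label{subsec:tensor}

Let $\mathcal F$ be the class of $C^\infty$ functions $f:\R^n\to[0,1]$ whose
$k$th derivative has operator norm at most $k!$, for every $k\ge1$. Consider
algorithms that access $f$ through an oracle for its derivatives up to a fixed
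order $p$, with queries and answers of $\poly(n,\log\epsilon^{-1})$ bits.

\begin{corollary}
\label{co:tensor}
Let Assumption~\ref{as:line} hold, and let $p\ge1$ and $c<4/3$. No such
algorithm finds, for every $f\in\mathcal F$, an $\epsilon$-stationary point
with $f(x)\le f(0)$ in time $\poly(n,\log\epsilon^{-1})\,\epsilon^{-c}$.

In particular, let $p\ge4$ and $c'<\frac13-\frac1p$. A descent method that
terminates within $\cO(\epsilon^{-(p+1)/p})$ iterations on $\mathcal F$, such
as that of~\cite{BGMST}, cannot be implemented with work
$\poly(n,\log\epsilon^{-1})\,\epsilon^{-c'}$ per iteration.
\end{corollary}

\begin{proof}
From $\phi_{SB}(t)=1-\re\frac1{1-\ii t}$, we get $|\phi_{SB}^{(k)}|\le k!$.
The function~\eqref{eq:reg} with this loss thus belongs to $\mathcal F$, and
each oracle call can be answered in time polynomial in the length of the data
and of the query. The first claim follows from Theorem~\ref{th:reg}. The
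second follows from the first, since $(p+1)/p+c'<4/3$.
\end{proof}

Table~\ref{tab:exp} compares the two ways of measuring complexity.

\begin{table}[h!]
\centering
\begin{tabular}{l||c|c|c|c}
Order $p$ of the Lipschitz derivatives & $3$ & $4$ & $5$ & $p\to\infty$\\
\hline
Evaluations~\cite{BGMST} & $4/3$ & $5/4$ & $6/5$ & $1$\\
\hline
Operations, upper bound (\cite{Hinder}, Theorem~\ref{th:upper})
& $4/3$ & $4/3$ & $4/3$ & $4/3$\\
\hline
Time, lower bound (Corollary~\ref{co:tensor})
& $4/3$ & $4/3$ & $4/3$ & $4/3$
\end{tabular}
\caption{Exponents of $1/\epsilon$. The last two rows ignore polynomial
factors in $n$, and the last row relies on Assumption~\ref{as:line}.}
\label{tab:exp}
\end{table}

\section{Conclusion}
\label{sec:conc}

We have reduced the search for the end of a verifiable line to the computation
of a stationary point of a quartic polynomial, with an arbitrarily small loss
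in the exponent. Unless lines can be followed polynomially faster than step by
step, the running time of smooth nonconvex optimization has exponent $4/3$,
however many derivatives beyond the third are available. The same exponent
then governs robust regression with the smoothed biweight loss and with
Tukey's loss.

Our results ignore polynomial factors in the dimension, and they concern
worst-case data. They say nothing about the random instances on which
conjugate gradient methods perform well in~\cite{CRR}. It would be interesting
to determine the optimal trade-off between the powers of $n$ and of
$1/\epsilon$. Another open question is whether Assumption~\ref{as:line} can be
replaced by the corresponding hypothesis for general local search.

\begin{thebibliography}{99}
\small

\bibitem{ACZ} A.~A. Ahmadi, A.~Chaudhry, and J.~Zhang. Higher-order Newton
methods with polynomial work per iteration. \emph{Adv. Math.}, 452, 2024.

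\bibitem{AH} A.~A. Ahmadi and G.~Hall. On approximate computation of critical
points. arXiv:2601.21917, 2026.

\bibitem{BR} Y.~Babichenko and A.~Rubinstein. Settling the complexity of Nash
equilibrium in congestion games. In \emph{STOC}, 2021.

\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A.
Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained
nonlinear optimization using high-order regularized models. \emph{Math.
Program.}, 163:359--368, 2017.

\bibitem{BPR} N.~Bitansky, O.~Paneth, and A.~Rosen. On the cryptographic
hardness of finding a Nash equilibrium. In \emph{FOCS}, 2015.

\bibitem{CDHS17} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex
until proven guilty'': dimension-free acceleration of gradient descent on
non-convex functions. In \emph{ICML}, 2017.

\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower
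bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120,
2020.

\bibitem{CRR} R.~Chan{-}{-}Renous-Legoubin and C.~W. Royer. A nonlinear
conjugate gradient method with complexity guarantees and its application to
nonconvex regression. arXiv:2201.08568, 2022.

\bibitem{CHKPRR} A.~R. Choudhuri, P.~Hub\'a\v{c}ek, C.~Kamath, K.~Pietrzak,
A.~Rosen, and G.~N. Rothblum. Finding a Nash equilibrium is no easier than
breaking Fiat--Shamir. In \emph{STOC}, 2019.

\bibitem{CWW} K.~L. Clarkson, R.~Wang, and D.~P. Woodruff. Dimensionality
reduction for Tukey regression. In \emph{ICML}, 2019.

\bibitem{EFKP} N.~Ephraim, C.~Freitag, I.~Komargodski, and R.~Pass.
Continuous verifiable delay functions. In \emph{EUROCRYPT}, 2020.

\bibitem{FGHS22} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani.
The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{J. ACM},
70(1), 2022.

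\bibitem{FGHS24} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani.
The complexity of computing KKT solutions of quadratic programs. In
\emph{STOC}, 2024.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HMR} P.~Harsha, D.~Mitropolsky, and A.~Rosen. Downward
self-reducibility in TFNP. In \emph{ITCS}, 2023.

\bibitem{Hinder} O.~Hinder. Cutting plane methods can be extended into
nonconvex optimization. In \emph{COLT}, 2018.

\bibitem{HZ} A.~Hollender and M.~Zampetakis. The computational complexity of
finding stationary points in non-convex optimization. In \emph{COLT}, 2023.
arXiv:2310.09157.

\bibitem{HY} P.~Hub\'a\v{c}ek and E.~Yogev. Hardness of continuous local
search: query complexity and cryptographic lower bounds. \emph{SIAM J.
Comput.}, 49(6), 2020.

\bibitem{Krentel} M.~W. Krentel. On finding and verifying locally optimal
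solutions. \emph{SIAM J. Comput.}, 19(4), 1990.

\bibitem{Nes} Yu.~Nesterov. Implementable tensor methods in unconstrained
convex optimization. \emph{Math. Program.}, 186:157--183, 2021.

\bibitem{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton
method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.

\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth
nonconvex optimization. arXiv:2606.05438, 2026.

\bibitem{ZC} W.~Zhu and C.~Cartis. Global convergence of high-order
regularization methods with sums-of-squares Taylor models. Preprint, 2024.

\end{thebibliography}

\end{document}
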